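# Which Samples Should Semi-Federated Learning Upload? Minimax Over-the-Air Aggregation in High Dimension

Claude

*Autonomous unpublished manuscript*

***Abstract*—In semi-federated learning (SemiFL), the base station (BS) receives a few raw samples together with a noisy over-the-air sum of gradients. This paper asks which samples should be uploaded, and what should then be sent over the air. We consider worst-case gradients with known norm bounds, a real scalar Gaussian channel, and a model dimension tending to infinity. For arbitrary norm bounds and signal-to-noise ratios (SNRs), an explicit formula gives the minimax error, up to absolute constants in the error and the upload budget. The converse covers interactive selection and nonlinear codes with feedback. For many single-sample devices with equal SNRs, a fixed total SNR and a fixed upload fraction, we find the exact limit. It is attained by clipping each gradient and uploading the sample with probability proportional to the clipped-off part, capped at one. For smooth strongly convex training, one selection serves all rounds, and it is order-optimal at low transmit energy given enough rounds.**

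***Index Terms*—Semi-federated learning, sample selection, over-the-air computation, minimax estimation.**

## I. Introduction

Over-the-air computation lets many devices deliver the sum of their gradients in one transmission, at the price of channel noise. The SemiFL framework of [1] adds a second branch: devices also upload raw samples, whose gradients the BS computes exactly. In [1], these samples are picked without regard to their gradients, and the two branches are averaged. However, the noise of the analog branch is set by the largest signal it must carry relative to the available power. Well-chosen uploads can shrink that signal, so they may be worth far more than their share of the data.

Earlier work mostly optimizes a fixed scheme or a single branch. The authors of [2] and [3] divide devices between transmission modes, and those of [4] design codes for simultaneous computation and communication. For the analog branch alone, threshold power control is derived in [5], [6], and limits on general codes are studied in [7], [8]. For sampling alone, inverse-probability weighting [9] with capped, size-proportional probabilities is standard [10]. In differential privacy, clipping is the usual treatment of heavy tails [11], and randomly drawn public samples yield essentially no worst-case gain over the better of two simple baselines [12]. We know of no minimax characterization in which the selection and the analog code are designed together.

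This paper gives such a characterization in the limit of large model dimension. The contributions are the following.

- We determine the minimax aggregation error for all norm bounds and SNRs, up to constants in the error and the budget (Theorem 1).
- We obtain the exact constant for many single-sample devices with equal SNRs, at fixed total SNR and upload fraction (Theorem 2).
- We show that one selection can be reused throughout smooth strongly convex training, with a matching converse at low energy (Theorem 3).
- We show that blind uploads, and uploads of the largest gradients, can both lose a polynomial factor (Corollary 2).

The algorithm uses Maurey's sampling argument [13]. The converses combine standard tools: splitting Gaussian noise into independent shares, the product structure of interactive protocols [14], and a score argument in the spirit of the van Trees inequality [15].

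## II. System Model

There are $K$ devices, and device $k$ holds the samples $\mathcal D_k$, with $N$ samples in total. At the current model, sample $i$ has gradient $\mathbf g_i\in\mathbb R^Q$. We use the normalized norm $|\mathbf g|=\|\mathbf g\|/\sqrt Q$. The gradients are arbitrary subject to $|\mathbf g_i|\le r_i$, where the bounds $r_i\ge0$ are known to all parties. The BS wants $\mathbf g=\sum_i\mathbf g_i$.

After the sample signals are cancelled and the aggregation beamformer is applied, the analog branch is modeled by $Q$ real channel uses:

$$\mathbf y=\sum\nolimits_{k=1}^K\mathbf x_k+\mathbf z,\qquad \mathbf z\sim\mathcal N(0,\mathbf I_Q),\qquad |\mathbf x_k|^2\le P_k. \tag{1}$$

Here $P_k>0$ is the received SNR of device $k$. The digital branch delivers a set $S$ of at most $m$ raw samples without error. We take $m$ and $\{P_k\}$ as given by the transceiver design.

A *protocol* has common randomness and a public history. The history determines which of the following steps comes next:

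1. A device posts a control bit.
2. A specified sample is uploaded and becomes public.
3. The channel is used once, and its output becomes public.

Bits and channel inputs are arbitrary functions of the device's own data and the history. At most $B_Q$ control bits are posted, where $B_Q\to\infty$ and $B_Q=o(Q)$. Finally, the BS computes an estimate $\hat{\mathbf g}$ from the history. The minimax mean square error (MSE) is

$$\mathsf M(m)=\liminf_{Q\to\infty}\ \inf_{\text{protocols}}\ \sup_{|\mathbf g_i|\le r_i}\mathbb E|\hat{\mathbf g}-\mathbf g|^2. \tag{2}$$

The upper bounds below hold as soon as $B_Q$ suffices to name the selected samples.

## III. Minimax Analysis

### A. Arbitrary Norm Bounds and SNRs

Let $A_k(j)$ be the sum of the bounds $r_i$, $i\in\mathcal D_k$, after the $j$ largest are deleted. For a target error $\varepsilon>0$, define

$$a_k=\min\big\{j\in\{0,1,\dots\}:A_k(j)\le\varepsilon\sqrt{(j+1)P_k}\big\}, \tag{3}$$

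$$b_k=\sum\nolimits_{i\in\mathcal D_k}\min\{1,r_i\sqrt m/\varepsilon\}. \tag{4}$$

Up to constants, $a_k$ uploads make the rest of device $k$'s gradient fit its power budget, whereas $b_k$ uploads make its analog signal unnecessary. Let

$$\varepsilon(m)=\inf\Big\{\varepsilon>0:\sum\nolimits_k\min\{a_k,b_k\}\le m\Big\}. \tag{5}$$

**Theorem 1** (Minimax aggregation error). *For all norm bounds, all SNRs and every integer $m\ge1$,*

$$\mathsf M(3m)\le2\,\varepsilon(m)^2,\qquad \mathsf M(m)\ge\frac{\varepsilon(4m)^2}{24}. \tag{6}$$

*The upper bound is achieved by an unbiased estimator without feedback.*

*Proof:* See Section IV-A and Appendix B. □

Thus it suffices for each device to take the cheaper of two options. Coding and interaction can improve only the constants.

### B. Exact Limit for Many Devices

Let $r\ge0$ be a bounded random variable with a continuous distribution function, and fix $\alpha\in(0,1)$ and $\rho>0$. Suppose that each device holds one sample, $r_k$ is the $k/K$ quantile of $r$, $P_k=\rho/K$, and $m=\lfloor\alpha K\rfloor$. Write

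$$\pi(r)=\min\{1,(r-\tau)_+/\gamma\}. \tag{7}$$

**Theorem 2** (Optimality of clip-and-sample). *In this setting, there exist $\tau,\gamma>0$ with*

$$\mathbb E\pi(r)=\alpha,\qquad \tau=\rho\gamma\,(\Pr(r>\tau)-\alpha). \tag{8}$$

*For any such pair,*

$$\lim_{K\to\infty}\frac{\mathsf M(m)}K=\frac{\tau^2}{\rho}+\gamma^2\,\mathbb E[\pi(r)(1-\pi(r))]. \tag{9}$$

*Proof:* See Section IV-B and Appendix C. □

The optimal rule has three ranges. Gradients with bounds below $\tau$ travel only over the air, those above $\tau+\gamma$ are uploaded, and those in between use both branches.

### C. Training

**Assumption 1.** *The loss $F(\mathbf w)=\frac\mu2\|\mathbf w\|^2+\sum_if_i(\mathbf w)$ is $L$-smooth, with $\mu>0$. Each $f_i$ is convex and differentiable, and $|\nabla f_i(\mathbf w)|\le r_i$ for all $\mathbf w$.*

A $T$-round protocol has $TQ$ channel uses, and uploading sample $i$ reveals $f_i$. The upload budget now covers the whole run. The power constraint is replaced by the total energy constraint $\mathbb E\sum_{t=1}^T|\mathbf x_{t,k}|^2\le E_k$, with $E_k>0$. Let $\mathbf w^*$ minimize $F$, and put $\kappa=L/\mu$.

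**Theorem 3** (One selection for all rounds). *Let Assumption 1 hold, and compute $\varepsilon(\cdot)$ with $E_k$ in place of $P_k$.*

*(a) With at most $3m$ uploads, all made before training, one can achieve*

$$\big(\mathbb E|\mathbf w_{T+1}-\mathbf w^*|^2\big)^{1/2}\le\frac{2\varepsilon(m)}\mu+\frac{\kappa\,|\mathbf w_1-\mathbf w^*|}{T+\kappa}. \tag{10}$$

*(b) Suppose that $m\ge2$ and $E_k\le1/8$ for all $k$. For every fixed $T$, the output of any protocol with at most $m$ uploads satisfies, as $Q\to\infty$,*

$$\sup_{\{f_i\}}\mathbb E|\hat{\mathbf w}-\mathbf w^*|^2\ge\frac{\varepsilon(4m)^2}{512\mu^2}-o(1). \tag{11}$$

*Proof:* See Section IV-C and Appendix D. □

## IV. Proposed Algorithm

### A. Sample Selection and Residual Transmission

Call $A=\sum_{i\in I}r_i$ the *mass* of a set $I$. Draw $j$ indices independently from $I$ with probabilities $r_i/A$, and set

$$\hat{\mathbf g}_I=\frac Aj\sum_{l=1}^j\frac{\mathbf g_{i_l}}{r_{i_l}}. \tag{12}$$

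This is an average of $j$ independent unbiased estimates of $\sum_{i\in I}\mathbf g_i$, each of norm at most $A$. Its MSE is therefore at most $A^2/j$. A device that holds $I$ can also find a draw with squared error at most $A^2/j$, by fixing the indices one at a time without increasing the conditional expectation. Sets of zero mass need no draws.

If $\varepsilon(m)=0$, at most $m$ bounds are nonzero, and those samples are uploaded. Otherwise the infimum in (5) is attained, and we run Algorithm 1.

> **Algorithm 1: Selective SemiFL Aggregation**
>
> 1. Set $\varepsilon=\varepsilon(m)$. Let $\mathcal A=\{k:a_k\le b_k\}$, and let $\mathcal B$ contain the other devices.
> 2. Each $k\in\mathcal A$ with $a_k=0$ sets $\mathbf d_k=\sum_{i\in\mathcal D_k}\mathbf g_i$.
> 3. Every other $k\in\mathcal A$ uploads its $a_k$ samples with the largest bounds. From the remaining set $I$, it uploads a draw of size $a_k+1$ meeting the bound above, and sets $\mathbf d_k=\sum_{i\in I}\mathbf g_i-\hat{\mathbf g}_I$.
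> 4. Devices in $\mathcal B$ upload all samples with $r_i\ge\varepsilon/\sqrt m$. Their other samples form one pool of mass $A$, from which $\lceil A\sqrt m/\varepsilon\rceil$ random draws are uploaded.
> 5. Devices in $\mathcal A$ send $\mathbf x_k=\mathbf d_k/\varepsilon$, and the others send zero.
> 6. The BS adds $\varepsilon\mathbf y$, the gradients of the large samples in steps 3 and 4, and all the estimates (12).

By (3), $|\mathbf d_k|\le A_k(a_k)/\sqrt{a_k+1}\le\varepsilon\sqrt{P_k}$, so the power constraints hold. The number of uploads is at most

$$3\sum\nolimits_{k\in\mathcal A}a_k+\Big\lceil\sum\nolimits_{k\in\mathcal B}b_k\Big\rceil\le3m.$$

The sampling errors of the devices in $\mathcal A$ cancel exactly. What remains is the noise $\varepsilon\mathbf z$ and the independent, zero-mean error of the pool. Since $A\sqrt m/\varepsilon\le m$, the latter has MSE at most $A\varepsilon/\sqrt m\le\varepsilon^2$. This proves the upper bound in Theorem 1.

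### B. Clip-and-Sample

In the setting of Theorem 2, put $P=\rho/K$. Device $k$ sends $\mathbf x_k=\sqrt P\,\mathbf g_k/\max\{r_k,\tau\}$ and is selected independently with probability $\pi_k=\pi(r_k)$. The BS forms

$$\hat{\mathbf g}=\frac\tau{\sqrt P}\,\mathbf y+\sum_{k\in S}\frac{1-\tau/r_k}{\pi_k}\,\mathbf g_k. \tag{13}$$

This estimate is unbiased, and its MSE is at most

$$\frac{\tau^2}P+\sum_{k:r_k>\tau}(r_k-\tau)^2\Big(\frac1{\pi_k}-1\Big)=\frac{K\tau^2}\rho+\gamma^2\sum_k\pi_k(1-\pi_k).$$

To enforce the budget, replace $\pi_k$ by $(1-\delta)\pi_k$ and condition on selecting at most $m$ samples. This event has probability tending to one, so conditioning multiplies the MSE by at most $1+o(1)$. Letting $K\to\infty$ and then $\delta\to0$ gives the upper bound in (9).

### C. Reuse Across Rounds

Run the selection of Algorithm 1 once, with $E_k$ in place of $P_k$ and with independent random draws in step 3. Let $G$ be the sum of the losses held in $\mathcal A$. Let $h$ be the regularizer plus the uploaded losses of $\mathcal B$, weighted as in step 6.

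In round $t$, each $k\in\mathcal A$ evaluates its residual at $\mathbf w_t$ and sends $\mathbf d_k(\mathbf w_t)/(\varepsilon\sqrt T)$. The BS restores the uploaded terms and obtains $\hat{\mathbf g}_t=\nabla G(\mathbf w_t)+\varepsilon\sqrt T\,\mathbf z_t$. It then updates

$$\mathbf w_{t+1}=\operatorname{prox}_{\eta_th}(\mathbf w_t-\eta_t\hat{\mathbf g}_t),\qquad \eta_t=\frac1{\mu(t+\kappa-1)}. \tag{14}$$

The draws of $\mathcal A$ cancel from $\hat{\mathbf g}_t$, so the whole trajectory is independent of them. Hence $\mathbb E|\mathbf d_k(\mathbf w_t)|^2\le\varepsilon^2E_k$ in every round, and the energy constraints hold.

## V. Examples and Numerical Results

Below, $\asymp$ denotes equality up to absolute constants, and $P_k=P$ for all $k$. Both corollaries are proved in Appendix E.

**Corollary 1** (Equal norm bounds). *If each device holds $N/K$ samples, all $r_i=1$, and $K\le m\le N/2$, then*

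$$\mathsf M(m)\asymp\frac{N^2}{m(1+KP)}. \tag{15}$$

The gains of the two branches therefore multiply. By contrast, suppose that the retained gradients are sent uncoded and estimated by scaling $\mathbf y$, as in [1]. When all gradients coincide and have unit norm, the error is at least $(N-m)^2/(1+K^2P)$. For $KP\ge1$, sending residuals gains a factor of order $m/K$, the number of uploads per device.

**Corollary 2** (Bounded second moment). *Let each device hold one sample, and let $3\le m\le K/2$. In the worst case over bounds with $\sum_kr_k^2\le K$, the minimax MSE is of order*

$$\min\Big\{\frac K{mP},\ \frac K{\sqrt{mP}},\ \frac{K^2}m\Big\}. \tag{16}$$

*If $S$ must be blind, meaning drawn independently of the gradients and their bounds, the order is*

$$\min\Big\{\frac KP,\ \frac K{\sqrt P},\ \frac{K^2}m\Big\}. \tag{17}$$

*For $P=1/K$ and $m=\sqrt K$, uploading the $m$ samples with the largest bounds gives worst-case MSE $\Omega(K^{3/2})$ under every code.*

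Each term of (17) is achievable with one branch alone, so blind uploads gain no order from the combination. Selection instead replaces $P$ by $mP$. At $P=1/K$ and $m=\sqrt K$, the optimum is of order $K^{5/4}$, while the blind and largest-first rules are both $\Omega(K^{3/2})$.

To illustrate Theorem 2, let $r$ be uniform on $[0,1]$, $\alpha=1/8$ and $\rho=4/3$. Then $\tau=1/2$ and $\gamma=1$ solve (8). The table gives closed-form values for several unbiased schemes, with independent inclusions wherever sampling is random.

| Scheme | Limit of MSE$/K$ |
|---|---|
| Uploads only, with probability proportional to $r$ | $5/3\approx1.667$ |
| Analog only, without clipping | $3/4=0.750$ |
| Largest bounds uploaded, the rest analog | $147/256\approx0.574$ |
| Best weighted average of the first two rows | $15/29\approx0.517$ |
| Clip-and-sample (minimax optimal) | $13/48\approx0.271$ |

## VI. Conclusion

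This paper determined which samples SemiFL should upload when gradients are high-dimensional and constrained only in norm. Uploads should cover what does not fit the analog power budget, and the analog signal should carry the remainder. Three questions remain open: the exact constant for unequal SNRs or several samples per device, the training limit at high energy, and the joint choice of $m$ and $\{P_k\}$ through the transceiver.

## Appendix A: A Converse Lemma

We use priors under which the gradients and an auxiliary vector $\boldsymbol\theta$ are centered and jointly Gaussian, with independent and identically distributed coordinates. The entries of $\mathbf g_i$ have variance at most $r_i^2$.

Each device first projects its gradients onto the permitted balls. This changes their sum by $O(1/Q)$ in mean squared normalized norm. Hence lower bounds on the Bayes MSE for the Gaussian sum apply to the worst-case MSE, up to $o(1)$.

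A *cluster* $c$ is a set of devices. Its input is $\mathbf x_c=\sum_{k\in c}\mathbf x_k$, and its total energy is $e_c=\|\mathbf x_c\|^2/Q$. Consider disjoint clusters whose data, together with the data outside all clusters, are mutually independent given $\boldsymbol\theta$.

Let $\mathbf U=\mathbf U_0+\sum_c\mathbf U_c$. Here $\mathbf U_c$ is a linear combination of the gradients in $c$, and $\mathbf U_0$ is a linear combination of $\boldsymbol\theta$ and the outside gradients. For a set of samples $s$, let $\sigma_c^2(s)$ be the per-entry variance of $\mathbf U_c$ given $\boldsymbol\theta$ and $\{\mathbf g_i\}_{i\in s}$.

**Lemma 1.** *Consider protocols with $TQ$ channel uses and bounded $\mathbb Ee_c$. Fix $s$, numbers $p_c\ge0$, and shares $t_c>0$ with $\sum_ct_c\le1$. As $Q\to\infty$, every estimate $\hat{\mathbf U}$ satisfies*

$$\mathbb E\big[|\mathbf U-\hat{\mathbf U}|^2;S=s\big]\ge\sum_c\frac{\sigma_c^2(s)}{(1+p_c/t_c)^T}\,\mathbb E\Big[1-\frac{(e_c-Tp_c)_+}{t_c};S=s\Big]-o(1). \tag{18}$$

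*Proof:* Split the noise as $\mathbf z=\mathbf z_0+\sum_c\mathbf z_c$, with independent Gaussian parts and $\mathbf z_c$ of variance $t_c$ per entry. At the start, reveal $\boldsymbol\theta$, the gradients in $s$, the outside data and the common randomness. At each channel use, reveal the entries of $\mathbf z_0$ and of every $\mathbf y_c=\mathbf x_c+\mathbf z_c$.

If the protocol requests a sample outside $s$, abort it and leave the remaining channel uses silent. This changes nothing on $\{S=s\}$. The full record $H$ determines that event, and determines $\hat{\mathbf U}$ on it.

The clusters are initially independent. Each later observation multiplies the likelihood by a function of the record and of one cluster's data. The clusters are therefore independent given $H$, and on $\{S=s\}$,

$$\mathbb E\big[|\mathbf U-\hat{\mathbf U}|^2\,\big|\,H\big]\ge\sum\nolimits_c\sigma_c^2(s)\,\nu_c. \tag{19}$$

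Here $\nu_c=Q^{-1}\operatorname{tr}\operatorname{Cov}(\mathbf R_c\mid H)$, where $\mathbf R_c\sim\mathcal N(0,\mathbf I_Q)$ is $\mathbf U_c$ standardized given the initial information. Clusters with $\sigma_c(s)=0$ are omitted.

Fix a cluster and drop its index. Let $\ell$ be the likelihood of its bits and outputs given its data, and let $\ell_0$ be the average of $\ell$ under the initial law of that data. The ratio of posterior to initial density is $\ell/\ell_0$.

Let $\bar\ell$ be the likelihood of the same observations when bits are fair and outputs are independent $\mathcal N(0,t+p)$. Since $\ell_0$ is the product of the cluster's predictive densities, $\bar\ell/\ell_0$ is a nonnegative supermartingale starting at one. Thus $\mathbb E(\ln(\bar\ell/\ell_0))_+\le1$. Moreover,

$$\ln\frac\ell{\bar\ell}\le B_Q\ln2+\frac{TQ}2\ln\Big(1+\frac pt\Big)+\frac{\|\mathbf x+\mathbf z\|^2}{2(t+p)}-\frac{\|\mathbf z\|^2}{2t}.$$

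Both the martingale sum $\mathbf x^{\mathrm T}\mathbf z$ and $\|\mathbf z\|^2-TQt$ have second moment $O(Q)$. Consequently,

$$\frac2Q\ln\frac\ell{\ell_0}\le T\ln\Big(1+\frac pt\Big)+\frac{(e-Tp)_+}t+\zeta, \tag{20}$$

where $\zeta\ge0$ and $\mathbb E\zeta=o(1)$.

Put $\chi=\mathbb E[|\mathbf R|^2\mid H]$, so that $\mathbb E|\chi-1|\le\sqrt{2/Q}$. Data processing and the Gaussian maximum-entropy bound give

$$\mathbb E[\ln(\ell/\ell_0)\mid H]\ge D\big(P_{\mathbf R\mid H}\,\|\,\mathcal N(0,\mathbf I_Q)\big)\ge\frac Q2(\chi-1-\ln\nu).$$

Combining this with (20) and $\exp(-x)\ge1-x$ yields

$$\nu\ge(1+p/t)^{-T}\Big(1-|\chi-1|-\mathbb E\big[(e-Tp)_+/t+\zeta\,\big|\,H\big]\Big).$$

Substitute into (19) and integrate over $\{S=s\}$. □

Under (1), $e_c\le P_c:=(\sum_{k\in c}\sqrt{P_k})^2$. Taking $T=1$ and $p_c=P_c$ gives

$$\mathbb E\big[|\mathbf U-\hat{\mathbf U}|^2;S=s\big]\ge\Pr(S=s)\sum_c\frac{\sigma_c^2(s)\,t_c}{t_c+P_c}-o(1). \tag{21}$$

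There are finitely many sets $s$, so these bounds can be summed. The clusters and shares may be chosen separately for each $s$.

## Appendix B: Converse of Theorem 1

We first note a grouping fact. If masses $x_i$ satisfy $\sum_i\min\{1,x_i/\gamma\}=b$, they contain more than $b-\frac12$ disjoint groups of mass at least $\gamma/2$.

Indeed, take each $x_i\ge\gamma/2$ alone, and group the others greedily into masses in $[\gamma/2,\gamma)$. Each group contributes at most one to $b$, and the leftover contributes less than $\frac12$.

Fix $0<\varepsilon<\varepsilon(4m)$ and put $\gamma=\varepsilon/\sqrt{4m}$. Let $\omega_k=\min\{a_k,b_k\}$, computed with budget $4m$, so that $\sum_k\omega_k>4m$. We construct clusters such that cluster $c$ contains $n_c$ disjoint sets of samples, called *blocks*, each of mass at least

$$u_c=\tfrac12\max\big\{\gamma,\ \varepsilon\sqrt{P_c/n_c}\big\}. \tag{22}$$

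*Devices with $\omega_k\ge1$.* Each is a cluster, with $n_c=\lfloor\omega_k\rfloor$. Since $b_k\ge n_c$, we have $\sum_{i\in\mathcal D_k}\min\{1,r_i/\gamma\}\ge n_c$.

The same inequality holds with $\gamma'=\varepsilon\sqrt{P_k/n_c}$ in place of $\gamma$. This is immediate if the $n_c$-th largest bound is at least $\gamma'$. Otherwise it follows from $A_k(n_c-1)>n_c\gamma'$, which holds because $a_k\ge n_c$. Grouping at level $\max\{\gamma,\gamma'\}$ gives the blocks.

*Devices with $0<\omega_k<1$.* Here $a_k\ge1$ and $b_k<1$, so

$$\varepsilon\sqrt{P_k}<A_k(0)=\gamma\omega_k<\gamma.$$

Group these devices at level $\gamma$, using the masses $A_k(0)$. Each group becomes a cluster with a single block. Its mass lies in $[\gamma/2,\gamma)$ and exceeds $\varepsilon\sqrt{P_c}$. Thus (22) holds, and $P_c<1/(4m)$.

The total number of blocks $n=\sum_cn_c$ exceeds $\frac12\sum_k\omega_k-\frac12$, so $n\ge2m$.

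Give each block an independent standard Gaussian vector $\boldsymbol\xi$. In a block of mass $A$ in cluster $c$, set $\mathbf g_i=(u_cr_i/A)\boldsymbol\xi$. Set all other gradients to zero.

Apply (21) with $\mathbf U=\mathbf g$ and $t_c=n_c/n$. Any $m$ uploads leave at least $n/2$ blocks untouched, and each of these contributes

$$\Big(\frac1{u_c^2}+\frac{nP_c}{n_cu_c^2}\Big)^{-1}\ge\frac{\varepsilon^2}{16m+4n}\ge\frac{\varepsilon^2}{12n}.$$

Hence $\mathsf M(m)\ge\varepsilon^2/24$. Let $\varepsilon\uparrow\varepsilon(4m)$. □

## Appendix C: Existence and Converse in Theorem 2

Let $\tau_0>0$ be the first point at which $\Pr(r>\tau_0)=\alpha$. For $0\le\tau<\tau_0$, the quantity $\mathbb E\pi(r)$ falls continuously from $\Pr(r>\tau)$ to zero as $\gamma$ grows. It decreases strictly once it is below its initial value. The first equation of (8) thus defines a continuous function $\gamma(\tau)\in(0,\mathbb Er/\alpha]$.

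The difference $\rho\gamma(\tau)(\Pr(r>\tau)-\alpha)-\tau$ is positive at zero and tends to $-\tau_0$ as $\tau\uparrow\tau_0$. It therefore has a root, which solves (8).

For the converse, define

$$h_k=\gamma(1-\pi(r_k))\mathbf 1\{r_k>\tau\},\qquad \lambda=K^{-1/4},\qquad c_0=(1+\lambda^2\gamma^2)^{-1/2}.$$

With independent standard Gaussian vectors $\boldsymbol\theta,\boldsymbol\xi_1,\dots,\boldsymbol\xi_K$, set

$$\mathbf g_k=c_0r_k(\boldsymbol\xi_k+\lambda h_k\boldsymbol\theta),\qquad \boldsymbol\Psi=c_0\Big(\sum\nolimits_kh_k\boldsymbol\xi_k-\boldsymbol\theta/\lambda\Big). \tag{23}$$

The prior is admissible because $h_k\le\gamma$. The Gaussian vector $\boldsymbol\Psi$ is uncorrelated with every $\mathbf g_k$, and hence independent of $\mathbf g-\hat{\mathbf g}$. For $\mathbf U=\mathbf g+\boldsymbol\Psi$, it follows that

$$\mathbb E|\mathbf g-\hat{\mathbf g}|^2=\mathbb E|\mathbf U-\hat{\mathbf g}|^2-c_0^2\Big(\sum\nolimits_kh_k^2+\sqrt K\Big). \tag{24}$$

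Given $\boldsymbol\theta$, device $k$ contributes variance $c_0^2(r_k+h_k)^2$ to $\mathbf U$. Also, $r_k+h_k\ge\tau+\gamma$ whenever $r_k>\tau$.

Put $J=\#\{k:r_k>\tau\}-m$. Then $J/K\to\beta:=\Pr(r>\tau)-\alpha>0$. For each $s$, take as clusters $J$ devices outside $s$ with $r_k>\tau$, each with share $1/J$. By (21) and (24),

$$\liminf_{K\to\infty}\frac{\mathsf M(m)}K\ge\frac{\beta(\tau+\gamma)^2}{1+\beta\rho}-\gamma^2\,\mathbb E[(1-\pi(r))^2;r>\tau].$$

Since $\tau=\rho\gamma\beta$, the first term equals $\tau^2/\rho+\beta\gamma^2$. Substituting $\beta=\mathbb E[1-\pi(r);r>\tau]$ gives the right side of (9). □

## Appendix D: Proof of Theorem 3

*(a)* Let $\tilde{\mathbf w}$ minimize $G+h$. The gradient of $G+h$ at the fixed point $\mathbf w^*$ is the sampling error of the pool. Strong convexity therefore gives $\mathbb E|\tilde{\mathbf w}-\mathbf w^*|^2\le\varepsilon^2/\mu^2$.

The function $G$ is convex and $L$-smooth, and $\eta_t\le1/L$. Thus $\mathbf w\mapsto\mathbf w-\eta_t\nabla G(\mathbf w)$ is nonexpansive. The proximal map is $(1+\eta_t\mu)^{-1}$-Lipschitz, and the noiseless update fixes $\tilde{\mathbf w}$. For $D_t=\mathbb E|\mathbf w_t-\tilde{\mathbf w}|^2$, we obtain

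$$(t+\kappa)^2D_{t+1}\le(t+\kappa-1)^2D_t+T\varepsilon^2/\mu^2.$$

Summing gives $\sqrt{D_{T+1}}\le(\kappa\sqrt{D_1}+T\varepsilon/\mu)/(T+\kappa)$. Since $\sqrt{D_1}\le|\mathbf w_1-\mathbf w^*|+\varepsilon/\mu$, the triangle inequality yields (10).

*(b)* Take $f_i(\mathbf w)=-\mathbf g_i^{\mathrm T}\mathbf w$, so that $\mathbf w^*=\mathbf g/\mu$. Use the prior of Appendix B with energies in place of powers. Every cluster has $\mathbb Ee_c\le E_c\le1/8$; for merged clusters this uses Minkowski's inequality and $m\ge2$. The total variance of cluster $c$ is

$$V_c=n_cu_c^2=\frac{\varepsilon^2}4\max\Big\{\frac{n_c}{4m},E_c\Big\}.$$

Call a cluster good if the expected fraction of its untouched blocks is at least $1/4$. The other clusters contain at most $4m/3$ blocks. Good clusters therefore contain at least $2m/3$ blocks, and their total variance is at least $\varepsilon^2/24$.

If the energies of the good clusters sum to at most $1/8$, keep them all. Otherwise keep a subfamily with total energy in $[1/16,1/8]$, obtained from one cluster or by greedy addition. In both cases the retained clusters satisfy $\sum_cV_c\ge\varepsilon^2/64$.

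Apply (18) to them with $p_c=0$ and $t_c=8E_c$, and sum over $s$. Cluster $c$ contributes at least

$$\mathbb E\sigma_c^2(S)-V_c\,\mathbb Ee_c/t_c\ge V_c/8.$$

The MSE for $\mathbf g$ is thus at least $\varepsilon^2/512-o(1)$. Letting $\varepsilon\uparrow\varepsilon(4m)$ proves (11). □

## Appendix E: Proofs of the Corollaries

In each lower bound below, the gradients within a block are $r_i\boldsymbol\xi$, with independent standard Gaussian vectors for different blocks.

*Corollary 1.* Pooled sampling gives MSE at most $N^2/m$. Taking $\lfloor m/K\rfloor$ draws per device and sending the residuals gives at most $2N^2/(mKP)$.

For the converse, form $J=\lceil2m/K\rceil$ blocks per device, each of mass at least $N/(2KJ)$. At least $KJ/2$ blocks are untouched. With $t_c=1/K$, (21) gives $N^2/(8KJ(1+KP))$, which has the order in (15). □

*Corollary 2.* Here $a_k=\mathbf 1\{r_k>\varepsilon\sqrt P\}$, so

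$$\sum_k\min\{a_k,b_k\}\le\min\Big\{\frac K{\varepsilon^2P},\ \frac{K\sqrt m}{\varepsilon^2\sqrt P},\ \frac{K\sqrt m}\varepsilon\Big\}.$$

Theorem 1, applied with $\lfloor m/3\rfloor$, gives the upper bound in (16).

For the converse, take $2m$ single-block clusters of $J\le K/(2m)$ devices each, with $r_k^2=K/(2mJ)$ and all other bounds zero. Give share $1/m$ to each of $m$ untouched clusters. Then (21) gives $JK/(2(1+mJ^2P))$. Choosing the admissible integer $J$ nearest to $1/\sqrt{mP}$ proves (16).

For blind uploads, one of $2m$ disjoint groups of $J$ devices is untouched with probability at least $1/2$. Make it a single block with $r_k^2=K/J$, and set the other bounds to zero. Then (21) gives $JK/(2(1+J^2P))$. Choosing the admissible $J$ nearest to $1/\sqrt P$ proves the lower bound in (17).

The three terms of (17) are achievable. Unclipped transmission gives $K/P$, and uniform sampling gives $K^2/m$. Clipping at $\tau$ has bias at most $\sum_k(r_k-\tau)_+\le K/(4\tau)$ and noise $\tau^2/P$, which gives $K/(2\sqrt P)$ at the best $\tau$.

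Finally, let $P=1/K$ and $m=\sqrt K$. Give $m$ devices independent gradients with bound $2r$, and let $m$ others form one block with bound $r$, where $r^2=\sqrt K/5$. Set the remaining bounds to zero. The largest-first rule misses the block, so (21) gives $m^2r^2/(1+m^2P)=K^{3/2}/10$. □
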